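# An Elementary Proof of the Nonlinear Separation Principle for Contracting Controllers and Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokhale, Proskurnikov, Kawano and Bullo proved global exponential stability, with explicit error bounds, for a class of observer-based feedback loops. They assume that state feedback makes the plant contracting, that the observer is contracting and reproduces the plant when its estimate is exact, and that the controller and the plant's input channel are globally Lipschitz. This paper gives a short, self-contained proof of their theorem, in arbitrary norms and with the same constants. Contraction implies that an Euler step backward in time lengthens an error. Consequently, the amount by which an error exceeds its claimed bound cannot have a positive maximum. The proof needs no incremental input-to-state stability theorem, no comparison lemma, no derivative of a norm, and no integration.

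## I. Introduction

*a) Motivation:* A separation principle allows a controller and an observer to be designed independently and then connected. Gokhale, Proskurnikov, Kawano and Bullo [1, Theorem 3] obtained such a principle for nonlinear systems under contraction and Lipschitz assumptions. It is the basis of their output-feedback design for recurrent neural networks.

Their proof delegates the analysis to three results: the trajectory estimate for time-varying contracting systems, the incremental input-to-state stability (iISS) theorem [2, Theorem 3.16], and the comparison lemma. In general norms, the first two rest in turn on a formula for the Dini derivative of a norm along a curve and on a nonsmooth Grönwall inequality [3]. We show that the theorem follows directly from the definition of contraction.

*b) Relevant Literature:* Stabilization through a state detector was studied with Lyapunov functions by Vidyasagar [4]. Within contraction theory, Manchester and Slotine [5] proved a separation principle for systems with linear inputs and outputs, and Zakwan et al. [6] proved one for discrete-time structured state-space models. Cascade theorems for contracting systems, such as the one in [7], do not apply directly to the setting of [1], because the dynamics of the estimation error depend on the plant state. The only earlier proof of the theorem in [1] that we know is the original one.

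The ingredients of our argument are known. We keep the two error equations used in [1]. The first treats the plant state as a particular solution of the observer, an idea from [8], [9]. The second treats the effect of the estimation error as a disturbance, as in [5]. Our backward-step inequality (2) is the strong form of the accretivity condition of nonlinear semigroup theory; see Kato [10]. It also expresses the Lipschitz bound on the resolvent in [11, Lemma 18], and its derivation below appears for linear maps in the proof of [3, Theorem 18]. Excluding a positive maximum is the classical device of maximum principles and differential inequalities [12], [13].

*c) Contributions:* We prove the separation principle of [1] at full strength (Theorem 1), under its assumptions (A1)–(A4). The contribution is the proof, which applies the backward-step inequality at a single instant in place of the three results listed above. Both error bounds come from the same argument, using only the triangle inequality, the definition of the derivative, and the extreme value theorem. The one cited result in the proof is the existence and continuation theorem for ordinary differential equations, which ensures that solutions are defined for all time. We do not revisit the parametric corollaries or the neural network results of [1].

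Section II recalls the definition of contraction, and Section III states and proves the theorem. The Appendix, which the proof does not use, covers other common definitions of contraction.

## II. Background

*Notation:* We write $o(\delta)$ for a scalar or vector remainder with $o(\delta)/\delta\to0$ as $\delta\to0^+$. Vector fields, including that of the closed loop, are assumed continuous. This covers the locally Lipschitz fields of [1]. For a continuous vector field on $\mathbb R^N$, every initial state admits a maximal solution, and a maximal solution that stays bounded in forward time is defined for all $t\ge0$ [14, Chapter II].

### A. Contraction theory

By a *pairing* for a norm $\|\cdot\|$ on $\mathbb R^n$ we mean a real-valued map $[\![\cdot,\cdot]\!]$ such that, for all vectors $v,v',w$ and all $\delta>0$,

$$
[\![w,w]\!]=\|w\|^2,\qquad [\![v,w]\!]\le\|v\|\,\|w\|,\qquad [\![v'+\delta v,w]\!]\le[\![v',w]\!]+\delta[\![v,w]\!].
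$$

Examples are $v^\top Pw$ for a weighted Euclidean norm, and every weak pairing compatible with an arbitrary norm [3, Definition 15].

A vector field $f$ is *strongly infinitesimally contracting with rate $c>0$* if, for some such pairing,

$$
[\![f(a)-f(b),\,a-b]\!]\le-c\,\|a-b\|^2\qquad\text{for all }a,b\in\mathbb R^n. \tag{1}
$$

This is the definition in [1], written for a general norm as in [2], [3].

### B. The backward step

Put $w=a-b$ and $v=f(a)-f(b)$, and let $\delta>0$. Writing $w=(w-\delta v)+\delta v$ and using (1), we get

$$
\|w\|^2\le[\![w-\delta v,w]\!]+\delta[\![v,w]\!]\le\|w-\delta v\|\,\|w\|-c\delta\|w\|^2 .
$$

Dividing by $\|w\|$ gives the following inequality, which is trivial when $w=0$:

$$
\big\|a-b-\delta\big(f(a)-f(b)\big)\big\|\ \ge\ (1+c\delta)\,\|a-b\|. \tag{2}
$$

This is the only consequence of contraction that we use.

## III. The Nonlinear Separation Principle

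For rates $c_K,c_O>0$, let

$$
\beta(t)=\begin{cases}\dfrac{\mathrm e^{-c_Ot}-\mathrm e^{-c_Kt}}{c_K-c_O},& c_K\ne c_O,\\[2mm] t\,\mathrm e^{-c_Kt},& c_K=c_O.\end{cases}
$$

In both cases,

$$
\beta(0)=0,\qquad \dot\beta(t)=-c_K\beta(t)+\mathrm e^{-c_Ot}. \tag{3}
$$

**Theorem 1 (Separation principle [1, Theorem 3]).** Take a plant $\dot x=F(x,u)$, $y=h(x)$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, a controller $K:\mathbb R^n\to\mathbb R^m$, and an observer $L:\mathbb R^n\times\mathbb R^m\times\mathbb R^p\to\mathbb R^n$. Fix norms $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal O}$ on $\mathbb R^n$ and $\|\cdot\|_{\mathcal U}$ on $\mathbb R^m$. Suppose that:

- **(A1)** The field $f(x):=F(x,K(x))$ is strongly infinitesimally contracting with rate $c_K$ in $\|\cdot\|_{\mathcal X}$, and $x^\star$ is its equilibrium.
- **(A2)** For all values of the arguments, $\|K(a)-K(b)\|_{\mathcal U}\le\ell_K\|a-b\|_{\mathcal O}$ and $\|F(x,u)-F(x,u')\|_{\mathcal X}\le\ell_u\|u-u'\|_{\mathcal U}$.
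- **(A3)** The identity $L(x,u,h(x))=F(x,u)$ holds for every $(x,u)$.
- **(A4)** For every $(u,y)$, the field $L(\cdot,u,y)$ is strongly infinitesimally contracting with rate $c_O$ in $\|\cdot\|_{\mathcal O}$.

Then $(x^\star,x^\star)$ is a globally exponentially stable equilibrium of

$$
\dot x=F(x,K(\xi)),\qquad \dot\xi=L(\xi,K(\xi),h(x)), \tag{4}
$$

and every solution of (4) satisfies, for all $t\ge0$,

$$
\|\xi(t)-x(t)\|_{\mathcal O}\le\|\xi(0)-x(0)\|_{\mathcal O}\,\mathrm e^{-c_Ot}, \tag{5}
$$

$$
\|x(t)-x^\star\|_{\mathcal X}\le\|x(0)-x^\star\|_{\mathcal X}\,\mathrm e^{-c_Kt}+\ell_u\ell_K\|\xi(0)-x(0)\|_{\mathcal O}\,\beta(t). \tag{6}
$$

*Proof:* Consider a maximal solution of (4). Set $\ell=\ell_u\ell_K$, $e_O=\xi-x$ and $e_K=x-x^\star$, and let $r_O$ and $r_K$ be the right-hand sides of (5) and (6). The *excesses*

$$
g_O=\|e_O\|_{\mathcal O}-r_O,\qquad g_K=\|e_K\|_{\mathcal X}-r_K
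$$

are continuous and vanish at time $0$. We show that they are never positive.

*One step back.* Fix a time $t>0$ in the domain of the solution, and put $u=K(\xi(t))$ and $y=h(x(t))$. By (A3), the equality $f(x^\star)=0$, and (3), at time $t$ we have

$$
\begin{aligned}
\dot e_O&=L(\xi,u,y)-L(x,u,y), &\qquad \dot r_O&=-c_Or_O,\\
\dot e_K&=f(x)-f(x^\star)+d, &\qquad \dot r_K&=-c_Kr_K+\ell\,r_O .
\end{aligned}
$$

Here $d=F(x,K(\xi))-F(x,K(x))$, so $\|d\|_{\mathcal X}\le\ell\|e_O\|_{\mathcal O}$ by (A2). Expand each of the four functions as $\varphi(t-\delta)=\varphi(t)-\delta\dot\varphi(t)+o(\delta)$. By (A4) and (A1), inequality (2) applies to $L(\cdot,u,y)$ and to $f$. With the triangle inequality, it gives

$$
\begin{aligned}
\|e_O(t-\delta)\|_{\mathcal O}&\ge(1+c_O\delta)\|e_O(t)\|_{\mathcal O}+o(\delta),\\
\|e_K(t-\delta)\|_{\mathcal X}&\ge(1+c_K\delta)\|e_K(t)\|_{\mathcal X}-\delta\ell\|e_O(t)\|_{\mathcal O}+o(\delta).
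\end{aligned}
$$

The functions $r_O$ and $r_K$ satisfy the same two relations with equality. Subtracting, we obtain

$$
g_O(t-\delta)\ge(1+c_O\delta)\,g_O(t)+o(\delta), \tag{7}
$$

$$
g_K(t-\delta)\ge(1+c_K\delta)\,g_K(t)-\delta\ell\,g_O(t)+o(\delta). \tag{8}
$$

*No positive maximum.* Suppose that $g_O(T)>0$ for some $T$, and let $t$ maximize $g_O$ on $[0,T]$. Then $g_O(t)>0$, so $t>0$. Since $c_O>0$, inequality (7) gives $g_O(t-\delta)>g_O(t)$ for small $\delta$, a contradiction. Hence $g_O\le0$, which is (5). The term $-\delta\ell\,g_O(t)$ in (8) is therefore nonnegative and may be dropped. The same argument now gives $g_K\le0$, which is (6).

*Stability.* The point $(x^\star,x^\star)$ is an equilibrium of (4) by (A1) and (A3). Let $0<c<c_*:=\min(c_K,c_O)$. The mean value theorem for $s\mapsto\mathrm e^{-st}$ gives $\beta(t)\le t\,\mathrm e^{-c_*t}\le\mathrm e^{-ct}/(c_*-c)$. The quantity $N=\|e_K\|_{\mathcal X}+\|e_O\|_{\mathcal O}$ is a norm of $(x-x^\star,\xi-x^\star)$, and adding (5) and (6) yields

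$$
N(t)\le\Big(1+\frac{\ell}{c_*-c}\Big)\,\mathrm e^{-ct}N(0).
$$

Thus the solution is bounded, hence defined for all $t\ge0$, and the equilibrium is globally exponentially stable. ∎

*Remark 2 (Why the step is taken backward):* A forward estimate requires relating the pairing to the derivative of the norm, which may be nonsmooth. The backward estimate (2) is purely algebraic, and it is exactly what is needed at a maximum. Moreover, the positive rates make the contradiction strict, so no $\varepsilon$-perturbation is needed. Since $u$ and $y$ are frozen at one instant, no auxiliary system has to be introduced or solved.

*Remark 3 (Sharpness of the bounds):* The functions $r_O$ and $r_K$ are the exact errors of a scalar linear loop. Take $h(x)=x$, $K(\xi)=\ell_K\xi$, and

$$
F(x,u)=-(c_K+\ell)x+\ell_uu,\qquad L(z,u,y)=F(y,u)-c_O(z-y).
$$

Assumptions (A1)–(A4) hold for the absolute value, with $x^\star=0$. The errors satisfy $\dot e_O=-c_Oe_O$ and $\dot e_K=-c_Ke_K+\ell e_O$. Hence (5) and (6) are equalities whenever $\xi(0)\ge x(0)\ge0$.

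## IV. Conclusion

Under assumptions (A1)–(A4), the separation principle of [1] follows from one observation: if an error exceeded its bound, the excess would have been larger a moment earlier. Applying this first to the observer and then to the plant gives the original estimates in arbitrary norms, and global exponential stability follows.

## Appendix: Other Definitions of Contraction

Contraction is also commonly defined through Jacobians or through trajectories. Both definitions imply (2), so the proof of Theorem 1 applies unchanged if (A1) and (A4) are read in either sense. The implications are standard, and we include the argument for completeness. Let $\mu(A)=\lim_{\eta\to0^+}(\|I+\eta A\|-1)/\eta$ denote the logarithmic norm, which is a convex function of $A$.

**Lemma 4.** A continuous vector field $f$ satisfies (2) in each of the following cases:

1. Any two solutions of $\dot x=f(x)$ satisfy $\|a(t)-b(t)\|\le\mathrm e^{-ct}\|a(0)-b(0)\|$ for $t\ge0$.
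2. The field $f$ is locally Lipschitz and $\mu(Df)\le-c$ almost everywhere.

*Proof:* With $w=a-b$ and $v=f(a)-f(b)$, suppose first that

$$
\|w+\eta v\|\le(1-c\eta)\|w\|+o(\eta)\qquad\text{as }\eta\to0^+. \tag{9}
$$

Taking norms in the identity $(\delta+\eta)w=\delta(w+\eta v)+\eta(w-\delta v)$ gives

$$
\eta(1+c\delta)\|w\|\le\eta\|w-\delta v\|+o(\eta).
$$

Dividing by $\eta$ and letting $\eta\to0^+$ proves (2).

In case 1, inequality (9) is the first-order expansion of the hypothesis at $t=0$. In case 2 with $f$ continuously differentiable, we have $v=Aw$ for $A=\int_0^1Df(b+sw)\,ds$. Convexity gives $\mu(A)\le-c$, and (9) follows. For locally Lipschitz $f$, the mollifications of $f$ are smooth and, again by convexity, satisfy the same Jacobian bound. They therefore satisfy (2), which passes to their pointwise limit $f$. ∎

## References

[1] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

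[2] F. Bullo, *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing. Theorem numbering as cited in [1].

[3] A. Davydov, S. Jafarpour, and F. Bullo, "Non-Euclidean contraction theory for robust nonlinear stability," *IEEE Trans. Autom. Control*, vol. 67, no. 12, 2022. Numbering as in arXiv:2103.12263.

[4] M. Vidyasagar, "On the stabilization of nonlinear systems using state detection," *IEEE Trans. Autom. Control*, vol. 25, no. 3, pp. 504–509, 1980.

[5] I. R. Manchester and J.-J. E. Slotine, "Output-feedback control of nonlinear systems using control contraction metrics and convex optimization," arXiv:1406.1256, 2014.

[6] M. Zakwan, V. Gupta, A. Karimi, E. C. Balta, and G. Ferrari-Trecate, "Controller design for structured state-space models via contraction theory," arXiv:2604.07069, 2026.

[7] G. Russo, M. di Bernardo, and E. D. Sontag, "Global entrainment of transcriptional systems to periodic inputs," *PLoS Comput. Biol.*, vol. 6, no. 4, e1000739, 2010.

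[8] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, pp. 683–696, 1998.

[9] W. Wang and J.-J. E. Slotine, "On partial contraction analysis for coupled nonlinear oscillators," *Biol. Cybern.*, vol. 92, no. 1, pp. 38–53, 2005.

[10] T. Kato, "Nonlinear semigroups and evolution equations," *J. Math. Soc. Japan*, vol. 19, no. 4, pp. 508–520, 1967.

[11] A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean monotone operator theory with applications to recurrent neural networks," arXiv:2204.01877, 2022.

[12] M. H. Protter and H. F. Weinberger, *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

[13] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.

[14] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964.
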